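# Neural Network Verification with Full Semidefinite Tightness in Nearly Linear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Semidefinite programming (SDP) gives some of the tightest convex bounds for ReLU networks, but it couples all neurons in one dense matrix. SDP-CROWN avoids this matrix by relaxing one layer at a time, and can lose a factor that grows with width and depth. We prove that this loss is avoidable. For any ReLU network under $\ell_2$ or $\ell_\infty$ perturbations, a randomized algorithm matches both ends of the full SDP's output interval to within an $\varepsilon$ fraction of its length. It uses only forward and backward passes. Their number is polynomial in the depth and $1/\varepsilon$, polylogarithmic in the number of neurons, and essentially logarithmic in the looseness of the naive Lipschitz bound. At fixed depth and accuracy, the running time is therefore nearly linear in the network size, without any Lipschitz regularization. The proof shows that the relaxation preconditions itself: any pair of upper and lower certificates determines a rescaling of the neurons under which near-optimal certificates are bounded independently of the width and the weights.

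## 1 Introduction

Bound propagation verifiers such as CROWN and $\alpha$-CROWN (Zhang et al., 2018; Xu et al., 2021) scale because their basic operation is a pass through the network. SDP verifiers (Raghunathan et al., 2018) also track correlations between neurons, which matters most under $\ell_2$ perturbations. The price is a matrix variable with one row per neuron.

Chiu et al. (2025) set out to obtain the tightness of the second approach at the cost of the first. Their method, SDP-CROWN, encloses each layer in a Euclidean ball and uses a closed-form bound from a one-layer SDP. They prove exactness for a single ReLU layer centered at zero, and report strong results on networks trained to have a small Lipschitz constant. Chiu et al. (2026) take up networks without such training, and replace the dense semidefinite constraint by diagonal dominance to keep it affordable. Neither method is guaranteed to come near the SDP of the whole network.

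This paper gives such a guarantee. Suppose the network has $L$ layers, $N$ inputs and neurons in total, and an SDP output interval of length $\omega_\star$. Starting from any certified interval of length $\omega_0$, such as the naive Lipschitz one, we find both endpoints of the SDP interval to within $\varepsilon\omega_\star$ using
$$\tilde O\Big(L^{13.5}\big(\varepsilon^{-9}+\log(\omega_0/\omega_\star)\big)\Big)$$
passes (Theorem 4.1). The error is measured against the SDP's own interval, which can be arbitrarily shorter than the interval given by any global Lipschitz constant. Biases, convolutions and skip connections are allowed. Appendix B adds the triangle cuts of $\alpha$-CROWN and shows that a deterministic algorithm would need $\Omega(N)$ passes.

This is a complexity result in real arithmetic. The exponents are large, and we make no claim about practical running time.

### 1.1 Related work

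We study the relaxation of Raghunathan et al. (2018) without its quadratic constraints from hidden-layer bounds; see also Zhang (2020) and Brown et al. (2022). Batten et al. (2021) strengthened such relaxations with linear cuts. Interior point methods, including recent ones (Song & Zhang, 2026), work with dense $N\times N$ matrices. The low-rank method of Chiu & Zhang (2023) has roughly cubic cost.

The closest algorithms are those of Dathathri et al. (2020) and, for Lipschitz constants, Wang et al. (2024). Both write the dual as an eigenvalue problem whose iterations consist of network passes, and we adopt this idea. To our knowledge, no bound on their iteration count is independent of the width and the scaling of the weights.

Nearly linear time solvers exist for some other SDPs, including packing programs (Allen-Zhu et al., 2016) and the Max-Cut relaxation (Arora & Kale, 2007; Lee & Padmanabhan, 2020). The verification SDP has indefinite constraints and belongs to neither class. Our inner solver uses standard tools: eigenvalue smoothing (Nesterov, 2007), conditional gradient steps (Frank & Wolfe, 1956), and sketched matrix exponentials (Arora & Kale, 2007).

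Several other ingredients have precedents. Diagonal scaling of sector-bounded systems comes from robust control (Doyle, 1982). Writing ReLU through the absolute value is the classical loop transformation, also used by Chiu et al. (2026). Our truncation of multipliers is a parallel sum (Anderson & Duffin, 1969). Using one solution to precondition the next problem appears in Jambulapati et al. (2023). The new steps are Lemmas 5.1 and 5.2, which show that the verification SDP is well conditioned relative to any certified interval.

### 1.2 Notations

The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. The norm of a linear form is that of its coefficient vector. Inequalities between vectors are entrywise, $\odot$ is the entrywise product, and $\mathbf 1$ is the all-ones vector. The notation $\tilde O$ hides fixed powers of $\log(N/(\varepsilon p))$ and $\log\log(4\omega_0/\omega_\star)$, where $p$ is the failure probability.

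## 2 Preliminaries

### 2.1 Problem description

Let $f$ have $L\ge2$ affine layers, of which the first $L-1$ are followed by ReLUs. Each layer may read the input and all earlier activations. There are $n$ neurons. Fix a center $\hat x$, partition the input coordinates into blocks $B$ with radii $\rho_B>0$, and set
$$\mathcal X=\{x:\ \|x_B\|\le\rho_B\text{ for all }B\}.$$
A single block gives an $\ell_2$ ball, and singleton blocks give a box. The task is to bound $y=c^Tf(\hat x+x)-c^Tf(\hat x)$ over $x\in\mathcal X$.

Let $z_i$ be the preactivation of neuron $i$ and $\hat z_i$ its value at the center. Choose $\sigma_i\in\{\pm1\}$ with $\sigma_i\hat z_i=|\hat z_i|$, and define
$$\delta_i=\sigma_i(z_i-\hat z_i),\qquad w_i=|z_i|-|\hat z_i|,\qquad b_i=2|\hat z_i|.$$
The activation of neuron $i$ differs from its central value by $(\sigma_i\delta_i+w_i)/2$. We treat $\xi=(x,w)\in\mathbb R^N$ as a free variable. Then $y$ is a linear form in $\xi$, and $\delta=T\xi$ for a fixed matrix $T$. Let $\ell(j)$ be the layer of coordinate $j$, with $\ell(j)=0$ for inputs. Each $\delta_i$ depends only on coordinates with $\ell(j)<\ell(i)$. The index $j$ will range over all coordinates and $i$ over neurons.

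A **pass** is the product of a vector with $T$ or $T^T$. To multiply by $T$, run the network without biases, replacing the $i$-th ReLU by $z\mapsto(z+w_i)/2$. Multiplying by $T^T$ is the corresponding backward pass. One backward pass also gives the coefficients of $y$.

### 2.2 Semidefinite programming (SDP) relaxation

Put $e=w+\delta$, $v=w-\delta$ and $u=b+e$. In the true network, $u_i$ and $v_i$ are twice the positive and negative parts of $\sigma_iz_i$. Thus $u_i,v_i\ge0$, and
$$u_iv_i=w_i^2-\delta_i^2+b_iv_i\tag{1}$$
vanishes. The SDP imposes these conditions on the first two moments of a random vector $\xi$:
$$\operatorname{sdp}(y)=\max\ \mathbb E[y]\quad\text{s.t.}\quad \mathbb E\|x_B\|^2\le\rho_B^2,\quad \mathbb E[u_i]\ge0,\quad \mathbb E[v_i]\ge0,\quad \mathbb E[u_iv_i]=0.\tag{2}$$
Its variable is the full positive semidefinite moment matrix of $(1,\xi)$. It proves that $y$ lies in $[-\operatorname{sdp}(-y),\operatorname{sdp}(y)]$, an interval of length
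$$\omega_\star=\operatorname{sdp}(y)+\operatorname{sdp}(-y).$$

We work with the dual. For $\lambda\in\mathbb R^N$ taking a constant value $\lambda_B$ on each input block, define
$$Q_\lambda(\xi)=\sum_j\lambda_j\xi_j^2-\sum_i\lambda_i\delta_i^2,\qquad r(\lambda)=\sum_B\lambda_B\rho_B^2 .$$
Let $h_i(g,\beta)=b_i\beta$ if $g,\beta\ge0$, and $h_i(g,\beta)=+\infty$ otherwise. A **certificate** for $y$ is a tuple $\theta=(s,\lambda,\alpha,\beta)$, with $s\in\mathbb R$, $\lambda\ge0$ and $\alpha,\beta\in\mathbb R^n$, such that
$$y+\alpha^Tv+\beta^Te-Q_\lambda\le s\quad\text{on all of }\mathbb R^N\tag{3}$$
and whose **value**
$$U(\theta)=s+r(\lambda)+\sum_ih_i(\lambda_ib_i+\alpha_i,\ \beta_i)\tag{4}$$
is finite. Inequality (3) forces $s\ge0$ and $Q_\lambda\ge0$. In particular, every term of (4) is nonnegative. We call a certificate **positive** if $\lambda>0$.

**Lemma 2.1.** *The infimum of $U$ over certificates for $y$ is $\operatorname{sdp}(y)$. Suppose the network has no skip connections, and its weight matrices satisfy $\|W^{(k)}\|\le A_k$ for $k<L$ and $\|c^TW^{(L)}\|\le A_L$, with all $A_k>0$. Then $y$ and $-y$ have explicit positive certificates of value $\rho A_1\cdots A_L$, where $\rho^2=\sum_B\rho_B^2$.*

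Appendix C gives the proof, along with a starting certificate for networks with skip connections. Frobenius norms can serve as the $A_k$.

## 3 Looseness of layerwise propagation

Consider a network without skip connections and an $\ell_2$ ball of radius $\rho$. SDP-CROWN encloses the preactivations of layer $k$ in a ball of radius $\rho^{(k)}=\rho\|W^{(1)}\|\cdots\|W^{(k)}\|$ around their central values.

The relaxation (2) is at least as tight. By (1), every feasible point has $\mathbb E w_i^2\le\mathbb E\delta_i^2$. Induction over the layers gives $\mathbb E\|z^{(k)}-\hat z^{(k)}\|^2\le(\rho^{(k)})^2$. The moments of layer $k$ are therefore feasible for the one-layer SDP behind Theorem 4.1 of Chiu et al. (2025), so each inequality propagated by that theorem holds in expectation.

The gap can be large. Take $\hat x=0$ and no biases. For an objective $c$ and a slope $g$ at layer $k$, the best offset is $-\rho^{(k)}\|\min\{c-g,g,0\}\|$ (Chiu et al., 2025, Theorem 5.3). If some $c_i=-1$, this is at most $-\rho^{(k)}/2$ for every $g$, and all other terms of the final lower bound are nonpositive. Two examples with a scalar input $|x|\le1$ follow.

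- **Width.** Take $n$ neurons with $z_i=x$ and the output $-\operatorname{ReLU}(z_1)$. The smallest enclosing ball has radius $\sqrt n$, so the propagated lower bound is at most $-\sqrt n/2$. The SDP gives $-1$.
- **Depth.** Let $t_0=x$, and let $t_k$ be the difference of two neurons that both compute $\operatorname{ReLU}(t_{k-1})$. For the output $t_{L-1}$, the propagated lower bound is at most $-2^{L-5/2}$. The SDP gives at least $-1$, because $\mathbb Et_k^2\le\mathbb Et_{k-1}^2$.

Applying a generic first-order method to (2) does not settle the matter. Its error bound depends on the trace of the moment matrix and on the size of the optimal multipliers. Rescaling the neurons can make these arbitrarily large without changing $f$. We need coordinates in which both are controlled by $\omega_\star$.

## 4 Proposed method

We read suitable coordinates off the certificates already in hand, improve the certificates in those coordinates, and repeat. This gives the main theorem.

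**Theorem 4.1.** *Suppose $\omega_\star>0$, and let $\varepsilon,p\in(0,1)$. Given positive certificates for $y$ and $-y$ of total value $\omega_0$, a randomized algorithm returns, with probability at least $1-p$, certificates $\theta^\pm$ for $\pm y$ with*
$$U(\theta^\pm)\le\operatorname{sdp}(\pm y)+\varepsilon\,\omega_\star .$$
*It uses $\tilde O\big(L^{13.5}(\varepsilon^{-9}+\log(\omega_0/\omega_\star))\big)$ passes and $\tilde O(N)$ further operations per pass.*

Thus every property that the SDP verifies with a margin above $\varepsilon\omega_\star$ is also verified by the algorithm. The output is an explicit list of multipliers. Its validity is the single semidefinite condition (3), which can be rechecked deterministically by one dense factorization.

The algorithm proceeds in rounds. A round rescales the neurons, minimizes a smoothed eigenvalue over a bounded range of multipliers, and then restores (3) exactly. Its error is proportional to the length of the interval it starts from.

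**Theorem 4.2.** *Given positive certificates for $\pm y$ of total value $\omega$, and $\varepsilon\in(0,1]$, one can compute positive certificates of values at most $\operatorname{sdp}(\pm y)+10\varepsilon\omega$. This takes $\tilde O(L^{13.5}\varepsilon^{-9})$ passes, with $\tilde O(N)$ further operations per pass, and succeeds with probability at least $1-p$.*

Section 5 proves Theorem 4.2. We first deduce the main theorem from it.

### 4.1 Proof of Theorem 4.1

Run Theorem 4.2 with accuracy $1/40$. A pair of total value $\omega$ yields a pair of total value $\omega'\le\omega_\star+\omega/2$. If $\omega'\le3\omega/4$, adopt the new pair and repeat. Every pair has total value at least $\omega_\star$, so this happens at most $\log_{4/3}(\omega_0/\omega_\star)$ times.

When the test fails, $3\omega/4<\omega_\star+\omega/2$, so $\omega<4\omega_\star$. One more round with accuracy $\varepsilon/40$ then has error at most $\varepsilon\omega_\star$. Giving the $k$-th round failure probability $p/(4k^2)$ completes the proof. ∎

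If $\omega_\star=0$, each round of accuracy $1/40$ halves the certified interval.

## 5 Tightness analysis

We begin with two elementary facts. For $q=(a,\beta)\in\mathbb R^{2n}$, write
$$m_q=a^Tv+\beta^Te=\pi^T\xi+\chi^TT\xi,\qquad \pi=(0,\beta+a)\in\mathbb R^N,\quad \chi=\beta-a .$$
We have $\chi^TT\pi\ge-\frac12(\|\chi\|^2+\|T\pi\|^2)$ and $\|\pi\|^2-\|\chi\|^2=4a^T\beta$. Hence
$$m_q(\pi)\ge\tfrac12Q_{\mathbf 1}(\pi)+2a^T\beta,\qquad \|q\|^2=\|\pi\|^2-2a^T\beta.\tag{5}$$
If $\|T\|\le1$, then $\|v\|^2+\|e\|^2\le4\|\xi\|^2$, and so $\|m_q\|\le2\|q\|$.

Second, for any linear form $m$ and any $C>0$,
$$m(\xi)\le s+C\|\xi\|^2\ \text{ for all }\xi\quad\Longrightarrow\quad\|m\|\le2\sqrt{sC}.\tag{6}$$

### 5.1 A pair of certificates is a preconditioner

Let $\theta^\pm$ be the certificates given in Theorem 4.2. Dividing $y$ and both certificates by $\omega$, we may assume $U(\theta^+)+U(\theta^-)=1$. A bar denotes the sum over the pair, as in $\bar\lambda=\lambda^++\lambda^-$. Define
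$$d_j=\big(2-\ell(j)/L\big)\,\bar\lambda_j .$$

To **rescale**, multiply $\xi_j$ by $\sqrt{d_j}$, multiply $\delta_i$ and $b_i$ by $\sqrt{d_i}$, and multiply $\rho_B$ by $\sqrt{d_B}$. Problem (2) keeps its form and its value. A certificate becomes $(s,\lambda/d,\alpha/\sqrt d,\beta/\sqrt d)$ and keeps its value. A pass in the new coordinates costs one original pass.

**Lemma 5.1.** *After rescaling, the following hold.*

1. *$Q_{\mathbf 1}(\xi)\ge\|\xi\|^2/(2L)$, so $\|T\|\le1$. Also $r(\mathbf 1)\le2$ and $\lambda^\pm\le\mathbf 1$.*
2. *The vector $\gamma=\max\{-\alpha^+,-b\}$ and the form $y_0=y-\gamma^Tv$ satisfy*
$$|\gamma|\le b,\qquad\|(\alpha^\pm\pm\gamma,\ \beta^\pm)\|\le7\sqrt L,\qquad\|y_0\|\le16\sqrt L .$$

*Proof.* Work first in the original coordinates. For $1\le k\le L-1$, set the coordinates of $\xi$ in layers $k$ and above to zero. This leaves $\delta_i$ unchanged when $\ell(i)\le k$. Since $Q_{\bar\lambda}\ge0$,
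$$\sum_{\ell(i)\le k}\bar\lambda_i\delta_i^2\le\sum_{\ell(j)<k}\bar\lambda_j\xi_j^2 .$$
Summing over $k$ gives $Q_{(L-\ell)\odot\bar\lambda}(\xi)\ge\sum_j\bar\lambda_j\xi_j^2$. As $d=\bar\lambda+\frac1L(L-\ell)\odot\bar\lambda$ and $\bar\lambda\le d\le2\bar\lambda$, we obtain
$$Q_d(\xi)\ge Q_{\bar\lambda}(\xi)+\frac1{2L}\sum_jd_j\xi_j^2,\qquad r(d)\le2 .$$
Rescaling turns $d$ into $\mathbf 1$. This proves the first claim, and also shows $Q_{\bar\lambda}\le Q_{\mathbf 1}$ in the new coordinates.

Now add the two inequalities (3). The objective cancels, leaving $m_{\bar q}\le1+Q_{\mathbf 1}$ for $\bar q=(\bar\alpha,\bar\beta)$. Finiteness of (4) gives $\beta^\pm\ge0$ and $\alpha^\pm\ge-\lambda^\pm\odot b$. Since $\bar\lambda\le\mathbf 1$, it follows that $\bar\alpha^T\bar\beta\ge-b^T\bar\beta\ge-1$.

Let $\pi$ correspond to $\bar q$. Evaluating $m_{\bar q}\le1+Q_{\mathbf 1}$ at $\pi/4$ and applying (5) yields
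$$\tfrac12Q_{\mathbf 1}(\pi)-2\le m_{\bar q}(\pi)\le4+\tfrac14Q_{\mathbf 1}(\pi).$$
So $Q_{\mathbf 1}(\pi)\le24$. Hence $\|\pi\|^2\le48L$ and $\|\bar q\|^2\le48L+2\le49L$.

Since $\alpha^+\ge-b$, we have $|\gamma|\le b$. Since $\alpha^-\ge-b$,
$$0\le\alpha^++\gamma=\max\{0,\alpha^+-b\}\le\max\{0,\bar\alpha\}.$$
The vectors $\alpha^++\gamma$ and $\alpha^--\gamma$ sum to $\bar\alpha$, so both are bounded entrywise in absolute value by $|\bar\alpha|$. Also $0\le\beta^\pm\le\bar\beta$. This proves the bound $7\sqrt L$.

Finally, let $q^+=(\alpha^++\gamma,\beta^+)$. Inequality (3) gives $y_0+m_{q^+}\le1+\|\xi\|^2$. By (6), $\|y_0\|\le2+14\sqrt L\le16\sqrt L$. ∎

The form $y$ itself may still have a huge norm, because a neuron far from its kink can have a large outgoing weight. The term $\gamma^Tv$ isolates this part, and the bound $|\gamma|\le b$ lets each neuron absorb its own share.

The bounds of Lemma 5.1 are symmetric under changing the signs of $y$, $y_0$ and $\gamma$. We therefore treat only $y$. From now on we use the variables $a=\alpha+\gamma$ and $q=(a,\beta)$, so that (3) reads
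$$y_0+m_q-Q_\lambda\le s.\tag{7}$$
We write $g_i=\lambda_ib_i+a_i-\gamma_i$ and $h_i=h_i(g_i,\beta_i)$.

### 5.2 Near-optimal certificates are bounded

Every certificate has $\beta_i\ge0$ and $-a_i\le(\lambda_i+1)b_i$. It therefore satisfies
$$-a_i\beta_i\le(\lambda_i+M)\,h_i\quad\text{for all }i\tag{8}$$
with $M=1$. We keep a general $M\ge1$ for use in Appendix B, and set
$$K=256ML^2/\varepsilon .$$

**Lemma 5.2.** *Let $\theta$ be a certificate of value at most $2$ that satisfies (8). Then there is a certificate $\theta'$ with*
$$U(\theta')\le U(\theta)+\varepsilon,\qquad\lambda'\le(K+1)\mathbf 1,\qquad\|q'\|^2\le2\varepsilon K^2 .$$

*Proof.* Let $t_j=K/(K+\lambda_j)$, and define
$$\lambda'=(1+1/K)\,t\odot\lambda,\qquad a_i'=t_ia_i,\qquad\beta_i'=t_i\beta_i,\qquad s'=s+\frac{128L^2}K-\sum_i\frac{a_i\beta_i}{K+\lambda_i}.$$

*Validity.* Let $\pi,\chi$ correspond to $q$. Fix $\xi'$ and put $\delta'=T\xi'$. Completing squares gives
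$$t_j(\pi_j\xi_j'-\lambda_j\xi_j'^2)=\max_{\xi_j}\big[\pi_j\xi_j-\lambda_j\xi_j^2-K(\xi_j-\xi_j')^2\big]-\frac{\pi_j^2}{4(K+\lambda_j)},$$
$$t_i(\chi_i\delta_i'+\lambda_i\delta_i'^2)=\min_{\delta_i}\big[\chi_i\delta_i+\lambda_i\delta_i^2+K(\delta_i-\delta_i')^2\big]+\frac{\chi_i^2}{4(K+\lambda_i)}.$$
Let $\xi$ attain the maxima, and bound the minima by choosing $\delta=T\xi$. Summing, and using $\chi_i^2-\pi_i^2=-4a_i\beta_i$, we get
$$(m_{q'}-Q_{t\odot\lambda})(\xi')\le(m_q-Q_\lambda)(\xi)-KQ_{\mathbf 1}(\xi'-\xi)-\sum_i\frac{a_i\beta_i}{K+\lambda_i}.$$
By Lemma 5.1,
$$y_0(\xi'-\xi)-KQ_{\mathbf 1}(\xi'-\xi)\le\max_{D\ge0}\Big[16\sqrt L\,D-\frac{KD^2}{2L}\Big]=\frac{128L^2}K .$$
Adding these two inequalities and applying (7) at $\xi$ shows that $y_0+m_{q'}-Q_{t\odot\lambda}\le s'$ everywhere. This forces $Q_{t\odot\lambda}\ge0$, so the inequality remains true with $\lambda'$ in place of $t\odot\lambda$.

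*Value.* Since $t_i\lambda_i/K=1-t_i$ and $\gamma\le b$,
$$g_i'=t_ig_i+(1-t_i)(b_i-\gamma_i)\ge t_ig_i .$$
The function $h_i$ is positively homogeneous and nonincreasing in its first argument, so $h_i'\le t_ih_i$. Using (8),
$$\begin{aligned}U(\theta')&\le s+\frac{128L^2}K+\Big(1+\frac1K\Big)r(\lambda)+\sum_i\frac{K+\lambda_i+M}{K+\lambda_i}\,h_i\\&\le U(\theta)+\frac{128L^2+2M}K\le U(\theta)+\varepsilon .\end{aligned}$$

*Size.* The bound on $\lambda'$ follows from $t_j\lambda_j\le K$. As $s'\le U(\theta')\le3$, (6) gives $\|y_0+m_{q'}\|\le2\sqrt{3(K+1)}\le4\sqrt K$. Since $\|y_0\|\le\sqrt K$, we get $\|m_{q'}\|\le5\sqrt K$.

Next, $t_i^2\lambda_i\le K/4$, so (8) gives $-a'^T\beta'\le2(K/4+M)\le K$. Applying (5) to $q'$,
$$\frac{\|\pi'\|^2}{4L}-2K\le5\sqrt K\,\|\pi'\| .$$
Thus $\|\pi'\|\le21L\sqrt K$, and $\|q'\|^2\le441L^2K+2K\le2\varepsilon K^2$. ∎

### 5.3 Proof of Theorem 4.2

**An eigenvalue problem.** Consider tuples $\theta=(s,\lambda,q)$ that need not satisfy (7). Say that $\theta$ is *in the box* if $s$ and all $\lambda_j$ lie in $[0,2K]$. Let $H(\theta)$ be the symmetric matrix of the quadratic form
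$$(\tau,\xi)\mapsto\tau\,(y_0+m_q)(\xi)-Q_\lambda(\xi)-s\tau^2,$$
padded with one zero row and column. It has order $N+2$ and is affine in $\theta$. Its largest eigenvalue $\nu(\theta)$ is nonnegative, and it is zero exactly when (7) holds. For $\theta_1,\theta_2$ in the box,
$$\|H(\theta_1)-H(\theta_2)\|\le4K+\|q_1-q_2\|.\tag{9}$$

Any tuple of finite value can be repaired. If $\hat\nu>\nu(\theta)$, Lemma 5.1 gives
$$y_0+m_q-Q_\lambda-s\le\hat\nu(1+\|\xi\|^2)\le\hat\nu+2L\hat\nu\,Q_{\mathbf 1}.$$
Hence
$$(s+\hat\nu,\ \lambda+2L\hat\nu\mathbf 1,\ q)\ \text{ is a positive certificate of value at most }\ U(\theta)+5L\hat\nu.\tag{10}$$

Set $\mu=5L\log(N+2)/\varepsilon$. We minimize $\Phi=\psi+\varphi$ over the box, where
$$\psi(\theta)=U(\theta)+\frac{\|q\|^2}{K^2},\qquad\varphi(\theta)=\frac{5L}\mu\log\operatorname{tr}e^{\mu H(\theta)} .$$
Both functions are convex and nonnegative, and $5L\nu\le\varphi\le5L\nu+\varepsilon$.

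By Lemma 2.1, some certificate has value at most $\operatorname{sdp}(y)+\varepsilon\le2$. Lemma 5.2 turns it into a point $\theta^*$ of the box with
$$\Phi(\theta^*)\le\operatorname{sdp}(y)+5\varepsilon.\tag{11}$$
By Lemma 5.1, the given certificate $\theta^+$ is in the box and has $\Phi(\theta^+)\le3$. We start there.

**One step.** Put $\kappa=\varepsilon/(5LK)$ and $\eta=\varepsilon/(80L\mu K^2)$. At the current point $\theta$, let $X=e^{\mu H(\theta)}/\operatorname{tr}e^{\mu H(\theta)}$. Suppose that $\hat X$ satisfies
$$|\langle\hat X-X,\ H(\theta_1)-H(\theta_2)\rangle|\le\kappa\,(K+\|q_1-q_2\|)\tag{12}$$
for all $\theta_1,\theta_2$ in the box. The step is
$$\vartheta=\operatorname*{argmin}_{\theta'\text{ in the box}}\ \big[5L\langle\hat X,H(\theta')\rangle+\psi(\theta')\big],\qquad\theta_{\rm new}=(1-\eta)\theta+\eta\vartheta.\tag{13}$$

The function $H\mapsto\mu^{-1}\log\operatorname{tr}e^{\mu H}$ has gradient $X$, and its second derivative in a direction $\Delta$ is at most $\mu\|\Delta\|^2$ (Nesterov, 2007). Let $D$ be the distance between the $q$-parts of $\vartheta$ and $\theta$. By (9),
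$$\varphi(\theta_{\rm new})\le\varphi(\theta)+5L\eta\langle X,H(\vartheta)-H(\theta)\rangle+\eta\varepsilon+\frac{\eta\varepsilon D^2}{16K^2}.$$
The quadratic term in $\psi$ gives
$$\psi(\theta_{\rm new})\le(1-\eta)\psi(\theta)+\eta\psi(\vartheta)-\eta(1-\eta)\frac{D^2}{K^2}.$$
The two terms containing $D^2$ have a nonpositive sum.

Let $D_*$ be the distance between the $q$-parts of $\vartheta$ and $\theta^*$. Optimality of $\vartheta$, strong convexity in $q$, and (12) give
$$5L\langle X,H(\vartheta)-H(\theta^*)\rangle+\psi(\vartheta)-\psi(\theta^*)\le\varepsilon+\frac{\varepsilon D_*}K-\frac{D_*^2}{K^2}\le2\varepsilon .$$
Convexity of $\varphi$ gives $5L\langle X,H(\theta^*)-H(\theta)\rangle\le\varphi(\theta^*)-\varphi(\theta)$. Combining these four inequalities,
$$\Phi(\theta_{\rm new})-\Phi(\theta^*)\le(1-\eta)\big(\Phi(\theta)-\Phi(\theta^*)\big)+3\eta\varepsilon.\tag{14}$$

**Accuracy and cost.** Since $\Phi(\theta^*)\le6$, (14) keeps $\Phi\le9$ at every step. Hence $\|q\|\le3K$ and $\|H(\theta)\|\le8K$ throughout. Under this bound, Lemma A.1 carries out (13) with a matrix $\hat X$ satisfying (12), using $\tilde O(\kappa^{-2.5})$ passes. It also finds $\hat\nu\in(\nu,\nu+1/\mu]$.

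After $\lceil\eta^{-1}\log(3/\varepsilon)\rceil=\tilde O(\kappa^{-2})$ steps, (11) and (14) give $\Phi\le\operatorname{sdp}(y)+9\varepsilon$. The repair (10) then returns a positive certificate of value at most
$$\Phi+5L/\mu\le\operatorname{sdp}(y)+10\varepsilon .$$
Divide the failure probability equally among the steps and the two signs. The total number of passes is
$$\tilde O(\kappa^{-4.5})=\tilde O(M^{4.5}L^{13.5}\varepsilon^{-9}).$$
Setting $M=1$ and undoing the rescaling proves Theorem 4.2. ∎

## 6 Conclusion

At fixed depth and relative accuracy, the full SDP relaxation of a ReLU network costs only polylogarithmically many passes through the network. Neither a layerwise approximation nor a small Lipschitz constant is needed. The reason is that any certified interval supplies coordinates in which the problem is well conditioned at the scale of that interval.

Three questions remain open. The first is how far the exponents can be reduced; any faster solver for the normalized problem of Section 5.3 would lower them. The second is whether quadratic constraints built from hidden-layer bounds can be included. The third is whether, with linear cuts, the error can be made relative to the shorter interval that the cuts produce.

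## A Details on implementing a step with network passes

We use three known facts.

1. For a positive semidefinite matrix of order $N'$, $k$ Lanczos steps from a uniformly random unit vector give a lower estimate of the top eigenvalue. Its relative error exceeds $\epsilon'$ with probability at most $1.648\sqrt{N'}e^{-\sqrt{\epsilon'}(2k-1)}$ (Kuczyński & Woźniakowski, 1992).
2. On $[0,A]$, the function $e^{-x}$ is approximated within $\epsilon'$ by an explicit polynomial of degree $O\big(\sqrt{\max\{A,\log(1/\epsilon')\}\log(1/\epsilon')}\big)$ (Sachdeva & Vishnoi, 2014).
3. Let $G$ be a standard Gaussian matrix with $k=O(\epsilon'^{-2}\log(N/p))$ columns. For any fixed list of $O(N)$ vectors $z$, with probability at least $1-p$ every $\|G^Tz\|^2/k$ lies within a factor $1\pm\epsilon'$ of $\|z\|^2$. This is the Johnson–Lindenstrauss lemma.

**Lemma A.1.** *Suppose $\|H(\theta)\|\le8K$. With probability at least $1-p$, using $\tilde O(\kappa^{-2.5})$ passes and $\tilde O(N)$ operations per pass, one can compute $\hat\nu\in(\nu,\nu+1/\mu]$ and a minimizer in (13) for some $\hat X$ satisfying (12).*

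*Proof.* A product with $H=H(\theta)$ costs $O(1)$ passes and $O(N)$ operations. Note that $\mu K=\tilde O(1/\kappa)$. Apply Fact 1 to $H+8KI$ with $\epsilon'=1/(32\mu K)$. In $\tilde O(\kappa^{-1/2})$ passes this estimates $\nu$ from below within $1/(2\mu)$. Adding $1/\mu$ gives $\hat\nu$.

Let $\kappa'$ be a sufficiently small constant multiple of $\kappa$. The matrix $Z=e^{\mu(H-\hat\nu I)/2}$ satisfies $e^{-1/2}\le\|Z\|\le1$ and $X=Z^2/\operatorname{tr}Z^2$. By Fact 2, there is a polynomial $P$ in $H$, of degree $\tilde O(\kappa^{-1/2})$, with $\|P-Z\|\le\kappa'/N$. Then $X'=P^2/\operatorname{tr}P^2$ is within $O(\kappa')$ of $X$ in trace norm.

Draw a fresh Gaussian matrix $G$ with $\tilde O(\kappa^{-2})$ columns, and set
$$Y=PG,\qquad\hat X=YY^T/\operatorname{tr}(YY^T).$$
By Fact 3, $z^T\hat Xz=(1\pm O(\kappa'))\,z^TX'z$ for any fixed list of $O(N)$ vectors that includes the coordinate vectors $\mathbf e_j$. Include also the rows $T_i$ of $T$, padded with zeros, and the vectors $\sqrt{X'_{jj}}\,\mathbf e_\tau\pm\sqrt{X'_{\tau\tau}}\,\mathbf e_j$. Put $E=\hat X-X'$. Since $\operatorname{tr}X'=1$ and $\|T\|\le1$,
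$$|E_{\tau\tau}|+\sum_j|E_{jj}|=O(\kappa'),\qquad\sum_i|T_iET_i^T|=O(\kappa').$$
Polarization gives $|E_{\tau j}|\le O(\kappa')\sqrt{X'_{\tau\tau}X'_{jj}}$. (If a diagonal entry of $X'$ is zero, the corresponding rows of $X'$ and $\hat X$ both vanish.) Hence $\sum_jE_{\tau j}^2=O(\kappa'^2)$.

In (12), the terms involving $s$ and $\lambda$ therefore contribute $O(\kappa'K)$. The terms involving $q$ contribute $O(\kappa'\|q_1-q_2\|)$. By (9), replacing $X'$ by $X$ adds an error of the same order. This proves (12).

Forming $Y$ takes $\tilde O(\kappa^{-2.5})$ passes. The coefficients of $\theta'\mapsto\langle\hat X,H(\theta')\rangle$ take $O(1)$ more passes per column of $Y$. The columns can be processed one at a time, so $\hat X$ is never stored. Finally, (13) separates into a scalar problem for $s$, a scalar problem for each input block, and a convex quadratic program of constant size for each neuron. These take $O(N)$ operations in total. ∎

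## B Some extensions

### B.1 Stable neurons and triangle cuts

Suppose preactivation bounds are available. A neuron whose sign they determine can be replaced by a linear map. This only creates skip connections, so Theorem 4.1 applies to the reduced network, with $\omega_\star$ the length of its SDP interval.

For each remaining neuron, write the bounds as $-v_i^{\max}\le u_i-v_i\le u_i^{\max}$, with $u_i^{\max},v_i^{\max}>0$. The triangle cut is $\mathbb E[C_i]\ge0$, where
$$C_i=1-u_i/u_i^{\max}-v_i/v_i^{\max}.$$
Let $\operatorname{sdp}_\triangle$ denote the value of (2) with these cuts. It is at least as tight as the linear relaxation with the same bounds. We make two assumptions.

- **(A1)** The bounds of each neuron hold in expectation whenever the input constraints, and the constraints and cuts of all earlier layers, hold. Bounds from interval propagation, CROWN, $\alpha$-CROWN and the layerwise linear programs of Salman et al. (2019) have this property.
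- **(A2)** $u_i^{\max}\ge(1+\zeta)b_i$ for some $\zeta\in(0,1]$. Valid bounds always satisfy $u_i^{\max}\ge b_i$, so it suffices to enlarge each bound by the factor $1+\zeta$ when it is computed.

**Theorem B.1.** *Under (A1) and (A2), Theorem 4.1 holds with certified bounds of at most $\operatorname{sdp}_\triangle(\pm y)+\varepsilon\omega_\star$, where $\omega_\star$ is the length of the interval without cuts. The bound on the number of passes grows by a factor $\tilde O(\zeta^{-4.5})$.*

*Proof.* Run the rounds of Section 4.1 without cuts until $\omega<4\omega_\star$. Apply Lemma 5.1, rescaling the bounds along with the neurons. In the last round, redefine
$$h_i(g,\beta)=b_i\beta+\max\{0,\ -\beta u_i^{\max},\ -gv_i^{\max}\}.$$
This is the maximum of $-gv_i-\beta(u_i-b_i)$ over the triangle $u_i,v_i,C_i\ge0$. By (15) below, certificates remain valid bounds. Earlier certificates keep their values. The new $h_i$ is nonnegative, convex, piecewise linear, positively homogeneous and nonincreasing in $g$.

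Apart from (8), Sections 5.2 and 5.3 use only these properties of $h_i$. It remains to find certificates with value arbitrarily close to $\operatorname{sdp}_\triangle(y)$ that satisfy (8) with $M=1/\zeta$.

Let $V>\operatorname{sdp}_\triangle(y)$. By the duality in Appendix C, $V-y$ is a nonnegative quadratic plus a nonnegative combination of the polynomials $\rho_B^2-\|x_B\|^2$, $-u_iv_i$, $u_i$, $v_i$ and $C_i$. We have the identities
$$u_i^{\max}C_i+\Big(1+\frac{u_i^{\max}}{v_i^{\max}}\Big)v_i=u_i^{\max}-(u_i-v_i),$$
$$v_i^{\max}C_i+\Big(1+\frac{v_i^{\max}}{u_i^{\max}}\Big)u_i=v_i^{\max}+(u_i-v_i).$$
The right sides depend only on layers before that of neuron $i$. By (A1) and duality for those layers, each right side, increased by any positive constant, has a representation of the same kind that uses only those layers.

Go through the layers from last to first. At each neuron, remove the largest possible multiples of the two left sides and substitute these representations. This increases $V$ by an arbitrarily small amount. Afterwards, for each neuron, either $C_i$ has coefficient zero or both $u_i$ and $v_i$ do.

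Write the combination of $u_i,v_i,C_i$ as $\beta_iu_i+g_iv_i+\tau_i$, where $\tau_i\ge0$ is the coefficient of $C_i$. In both cases $h_i=b_i\beta_i+\tau_i$. Setting $\alpha_i=g_i-\lambda_ib_i$ and using (1), we obtain a certificate of value $V$.

In the first case, $g_i,\beta_i\ge0$, and (8) holds as before. In the second, $\beta_i=-\tau_i/u_i^{\max}\le0$ and $\alpha_i\le g_i\le0$. By (A2), $h_i=|\beta_i|(u_i^{\max}-b_i)\ge\zeta b_i|\beta_i|$. Therefore
$$-a_i\beta_i=-\alpha_i\beta_i-\gamma_i\beta_i\le b_i|\beta_i|\le h_i/\zeta,$$
which gives (8). ∎

### B.2 Randomness is necessary

**Theorem B.2.** *A deterministic algorithm that accesses the hidden-layer weights only through passes and the norm bounds of Lemma 2.1 needs at least $n/2$ passes to meet the guarantee of Theorem 4.1. This holds even for $L=2$ and $\omega_0/\omega_\star\le200$.*

*Proof.* Take $y=n^{-1/2}\mathbf 1^T\operatorname{ReLU}(Wx)$ on the unit ball of $\mathbb R^n$, with the promise $\|W\|\le1$. Then $\omega_0=2$. For $W=I/100$, we have $\operatorname{sdp}(y)\le0.01$ and $0.01\le\omega_\star\le0.02$. The algorithm must return an upper bound of at most $0.03$.

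Suppose it uses fewer than $n/2$ passes on this input. Choose a unit vector $x_0$ orthogonal to all vectors multiplied by $W$. Let $\Pi$ project onto the orthogonal complement of all vectors multiplied by $W^T$. Since $\operatorname{tr}\Pi\ge n/2$, averaging gives a sign vector $\sigma$ with $\|\Pi\sigma\|^2\ge n/2$. The unit vector $z=\Pi\sigma/\|\Pi\sigma\|$ then has $\|z\|_1\ge\sigma^Tz\ge\sqrt{n/2}$.

The matrix $W'=I/100+zx_0^T/2$ meets the promise and answers every pass in the same way. For this matrix,
$$y(x_0)+y(-x_0)=n^{-1/2}\|W'x_0\|_1\ge0.34 .$$
So the returned bound is false for $W'$. ∎

## C Derivation of the dual problem

*Proof of Lemma 2.1.* Write $g_i=\lambda_ib_i+\alpha_i$. By (1), inequality (3) is equivalent to
$$y\le s+\sum_B\lambda_B\|x_B\|^2+\sum_i\big[\lambda_iu_iv_i-g_iv_i-\beta_i(u_i-b_i)\big].\tag{15}$$
Taking expectations gives $\operatorname{sdp}(y)\le U(\theta)$. By (15), minimizing $U$ is exactly the Lagrangian dual of (2), with $\mathbb E[u_iv_i]=0$ weakened to $\mathbb E[u_iv_i]\le0$.

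This weakening does not change the value. Given a feasible $\xi$, go through the layers in increasing order, and add independent centered noise to each $w_i$ until $\mathbb E[u_iv_i]=0$. First moments do not change. For later neurons, the only effect on (1) is to increase the second moments of their $\delta$'s, which preserves their inequalities.

The dual is strictly feasible. Take $\lambda_j=(2+2\|T\|^2)^{L-\ell(j)}$. Since
$$\sum_{\ell(i)=k}\delta_i^2\le\|T\|^2\sum_{\ell(j)<k}\xi_j^2,$$
we get $Q_\lambda\ge\|\xi\|^2$. Any positive $g,\beta$ and a sufficiently large $s$ then give a strictly feasible point. Slater's theorem shows that there is no duality gap. Both arguments are unaffected by added linear cuts.

The same $\lambda$, with $\alpha=\beta=0$ and $s=\|y\|^2/4$, is a positive certificate for any architecture. Any upper bound on $\|T\|$ may be used in it.

Now suppose there are no skip connections. Let $\Delta_k$ be the vector of deviations $(\sigma_i\delta_i+w_i)/2$ in layer $k$, with $\Delta_0=x$. Then
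$$\sum_{\ell(i)=k}(w_i^2-\delta_i^2)\ge2\big(\|\Delta_k\|^2-\|W^{(k)}\Delta_{k-1}\|^2\big)\ge2\big(\|\Delta_k\|^2-A_k^2\|\Delta_{k-1}\|^2\big).$$
Put $\Lambda=A_1\cdots A_L$. Give the inputs the multiplier $\lambda_0=\Lambda/(2\rho)$, and give layer $k$ the multiplier $\lambda_0/(2A_1^2\cdots A_k^2)$. The inequalities telescope to $Q_\lambda\ge\lambda_0y^2/\Lambda^2$. So (3) holds for both signs of $y$ with $\alpha=\beta=0$ and $s=\rho\Lambda/2$. The value is $s+\lambda_0\rho^2=\rho\Lambda$. ∎
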